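\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\conv}{{\mathsf{conv}}}
\newcommand{\dist}{\mathsf{dist}}
\DeclareMathOperator*{\Argmin}{Argmin}
\def\transp{^{\text{\sf T}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The condition of a function and the limits of acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent minimizes a function with {\em condition number} $\kappa$ to relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps, whichever norm is used to measure smoothness and strong convexity. For the Euclidean norm, Nesterov's acceleration replaces $\kappa$ with $\sqrt\kappa$. We prove that for general norms acceleration is impossible. For the spectral norm, every randomized first-order method needs $\Omega(\kappa\log(1/\epsilon)/\log^3\kappa)$ queries, so gradient descent is optimal up to logarithmic factors. For the Schatten $p$-norm with $p\ge2$ the optimal exponent of $\kappa$ is $p/(p+2)$. For deterministic methods the exponent also exceeds $1/2$ for every $\ell_p$ norm with $p>2$.

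We then turn to the condition numbers {\em relative to a polytope} of Gutman and Pe\~na. Their rate for the Frank-Wolfe algorithm with away steps is optimal among all first-order methods, up to logarithmic factors. Even under relative strong convexity, deterministic methods need $\kappa^{3/5-o(1)}$ queries. All of these bounds come from one construction, in which the source of strong convexity is itself hidden from the algorithm.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Suppose $f:\R^m\to\R$ is $L_f$-smooth and $\mu_f$-strongly convex for some norm $\|\cdot\|$, in the sense of Definition~\ref{def.regular} below. Write $\kappa=\frac{L_f}{\mu_f}$ and $f^\star=\min_u f(u)$. The gradient descent step
\[
u_{k+1}\in\Argmin_{u\in\R^m}\Big\{\ip{\nabla f(u_k)}{u-u_k}+\frac{L_f}{2}\|u-u_k\|^2\Big\}
\]
lowers $f$ by at least $\|\nabla f(u_k)\|_*^2/(2L_f)$, and strong convexity gives $f(u_k)-f^\star\le\|\nabla f(u_k)\|_*^2/(2\mu_f)$. Thus for {\em every} norm
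\begin{equation}\label{eq.gd}
f(u_k)-f^\star\le\Big(1-\frac1\kappa\Big)^k(f(u_0)-f^\star).
\end{equation}
For the Euclidean norm this rate can be improved, and the true complexity is of order $\sqrt\kappa\log(1/\epsilon)$~\cite{NemiY83,Nest04}. We ask whether the condition number by itself guarantees such an improvement.

There are two reasons to expect that it does. First, the Hessian of $f$ at a single point defines a Euclidean norm within a factor $\sqrt\kappa$ of $\|\cdot\|$. Hence well-conditioned functions exist only on nearly Euclidean spaces. Second, the rate $\sqrt\kappa$ is attained in every norm if the algorithm is given a $1$-strongly convex function $\omega$ such that $f-\mu_f\omega$ is convex~\cite{DiakG24}. The usual way to prove a lower bound under strong convexity is to add a fixed regularizer to a hard convex function. By the second fact, that approach cannot give an exponent above $1/2$. To our knowledge, no larger exponent was known for any norm.

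\medskip

Our main result, Theorem~\ref{thm.matrix}, shows that the correct exponent for general norms is $1$. For the spectral norm on matrices, no first-order method improves on~\eqref{eq.gd} by more than a factor $O(\log^3\kappa)$, even with randomization and unlimited computation. For the Schatten $p$-norm with $p\geq 2$, the theorem gives the exponent $\frac{p}{p+2}$, which matches the known upper bound. Theorem~\ref{thm.vector} treats deterministic methods and the $\ell_p$ norms. It gives an exponent above $1/2$ for every $p>2$, and the optimal exponent for $2\le p\le 6$.

Our starting point was the work of Gutman and Pe\~na~\cite{GutmP18,GutmP21} on the problem
\begin{equation}\label{eq.Prob}
f^\star=\min_{u\in\conv(A)}f(u),\qquad A\in\R^{m\times n}.
\end{equation}
They define a smoothness constant $L_{f,A}$, a strong convexity constant $\mu_{f,A}$, and a growth constant $\mu^\star_{f,A}\ge\mu_{f,A}$ relative to the polytope $\conv(A)$. They prove analogues of~\eqref{eq.gd} for these constants, which raises the question of an analogue of the $\sqrt\kappa$ rate. We show that there is none. For the ratio $L_{f,A}/\mu^\star_{f,A}$ the optimal exponent is $1$ (Corollary~\ref{cor.growth}). For the ratio $\kappa=L_{f,A}/\mu_{f,A}$, a standard restart scheme halves the optimality gap with $O(\sqrt{\kappa\log n})$ queries. Theorem~\ref{thm.polytope} shows that this is nearly tight for deterministic methods, including cases where it is as large as $\kappa^{3/5}$. Two exponents remain undetermined: the one for $\ell_p$ with $p>6$, and the one for $L_{f,A}/\mu_{f,A}$ over all polytopes.

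The closest earlier work is that of Guzm\'an and Nemirovski~\cite{GuzmN15}, extended to randomized methods by Diakonikolas and Guzm\'an~\cite{DiakG20}. These articles determine, up to logarithms, the complexity of smooth convex minimization {\em without} strong convexity for $\ell_p$ and Schatten norms. We use two of their tools: a maximum of linear functions with staggered offsets, which goes back to~\cite{NemiY83}, and its smoothing by a squared $\ell_q$ norm. Functions that reveal one coordinate per query appear in~\cite{Nest04}, and the device of hiding them along random directions appears in~\cite{WoodS16,CarmDHS20}. The tree in our construction is that of~\cite{Fenw94}. The new ingredient is a convex coupling between two distant coordinates. It supplies strong convexity everywhere, but it cannot be detected until the coordinates in between have been found. Dragomir, Taylor, d'Aspremont, and Bolte~\cite{DragTAB22} rule out acceleration under smoothness relative to a reference function~\cite{LuFN18}, a setting in which no norm controls the curvature. The recent lower bounds for Frank-Wolfe methods in~\cite{GrimL26,Poku26} count calls to a linear minimization oracle. In our bounds the feasible set is known and only information about $f$ is counted.

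The paper has two further sections. Section~\ref{sec.norm} contains the construction and the lower bounds for normed spaces. Section~\ref{sec.polytope} applies the construction to problem~\eqref{eq.Prob}.

\section{Complexity relative to a norm}
\label{sec.norm}

We begin with some notation. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. We write $[n]=\{1,\dots,n\}$, and $r_+$ is the entrywise positive part of a vector $r$. For a differentiable function $f$ let
\[
D_f(v,u):=f(v)-f(u)-\ip{\nabla f(u)}{v-u}.
\]
The Schatten $p$-norm of a matrix is the $\ell_p$ norm of its singular values. It is the spectral norm for $p=\infty$ and the Frobenius norm $\|\cdot\|_F$ for $p=2$.

\subsection{Lower bounds in terms of the condition number}

\begin{definition}\label{def.regular}
Let $\|\cdot\|$ be a norm on $\R^m$ and let $f:\R^m\to\R$ be convex and differentiable.
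\begin{itemize}
\item[(a)] We call $f$ {\em $L_f$-smooth} if $D_f(v,u)\le\frac{L_f}{2}\|v-u\|^2$ for all $u,v$.
\item[(b)] We call $f$ {\em $\mu_f$-strongly convex} if $D_f(v,u)\ge\frac{\mu_f}{2}\|v-u\|^2$ for all $u,v$.
\end{itemize}
\end{definition}

\begin{definition}\label{def.method}
A {\em first-order method} adaptively queries points $u\in\R^m$, receives $f(u)$ and $\nabla f(u)$, and finally returns a point $\hat u$. It knows the norm and the constants $L_f,\mu_f$. Its queries and its output are arbitrary measurable functions of the earlier answers and, if it is {\em randomized}, of a random seed. The point $\hat u$ is an {\em $\epsilon$-solution} if
\[
f(\hat u)-f^\star\le\epsilon\,(f(0)-f^\star).
\]
\end{definition}

In the next two theorems, exponents at $p=\infty$ are understood as limits.

\begin{theorem}\label{thm.matrix}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $2\le p\le\infty$, $\kappa\ge\kappa_0$, and $0<\epsilon\le\frac1{200}$. Then there is a space of matrices and a distribution over functions $f$ on it, each with $\frac{L_f}{\mu_f}\le\kappa$ for the Schatten $p$-norm, such that every randomized first-order method that makes at most
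\[
c\left(\frac{\kappa}{\log^3\kappa}\right)^{\frac{p}{p+2}}\log\frac1\epsilon
\]
queries returns an $\epsilon$-solution with probability at most $0.01$.
\end{theorem}

The case $p=\infty$ together with~\eqref{eq.gd} answers the question in the introduction.

\begin{corollary}
Let $\kappa\ge\kappa_0$ and $0<\epsilon\le\frac1{200}$. In the worst case over finite-dimensional normed spaces, the number of queries needed to find an $\epsilon$-solution for a function with condition number $\kappa$ lies between $c\,\kappa\log(1/\epsilon)/\log^3\kappa$ and $\lceil\kappa\log(1/\epsilon)\rceil$.
\end{corollary}

The exponent in Theorem~\ref{thm.matrix} is also optimal for each finite $p\ge2$. The $\ell_p$ and Schatten $p$-norms are uniformly convex of power $p$~\cite{BallCL94}. For such norms, given $R\ge\|u_0-u^\star\|$, the method of~\cite{NemiN85,dAspGJ18} reaches a gap $O(L_fR^2/k^{1+2/p})$ after $k$ queries, with a constant that depends only on $p$. Restarting it gives an $\epsilon$-solution after $O(\kappa^{p/(p+2)}\log(\kappa/\epsilon))$ queries.

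For the $\ell_p$ norm on $\R^m$ with $p>2$, the condition number of every function grows with $m$. This leaves less room to hide information, but the $\sqrt\kappa$ rate still fails.

\begin{theorem}\label{thm.vector}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $2\le p\le\infty$, $\kappa\ge\kappa_0$, and
\[
\alpha:=\min\left\{\frac{p}{p+2},\ \frac{2p}{3p-2}\right\}.
\]
Then there is a dimension $m$ such that every deterministic first-order method that makes at most $c\,(\kappa/\log^4\kappa)^\alpha$ queries fails to return a $\frac1{200}$-solution for some $f:\R^m\to\R$ with $\frac{L_f}{\mu_f}\le\kappa$ for the $\ell_p$ norm.
\end{theorem}

Note that $\alpha>\frac12$ for all $p>2$, that $\alpha=\frac p{p+2}$ for $p\le6$, and that $\alpha=\frac23$ for $p=\infty$.

\subsection{A strongly convex chain}
\label{sec.chain}

We first describe the idea. We want a function of $y_1,\dots,y_T$ that is minimized near $\1$, has an initial gap of order $1$, and reveals only one new coordinate per query. Up to logarithms, it should be $T$-smooth and $1$-strongly convex for the $\ell_\infty$ norm. The regularizer $\|y\|_2^2$ is unsuitable because it equals $T$ at $\1$. Nesterov's regularizer $T\sum_t(y_t-y_{t-1})^2$ is unsuitable because its smoothness constant is of order $T^2$.

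Now consider the sum of $(y_j-y_i)^2$ over the edges of a tree of depth $\log T$. It has the right value and the right constants. However, a long edge reveals its far endpoint too early. We therefore write the term of each edge as
\[
\tfrac12(y_j-y_i)^2=\min_s\ \big\{(y_i-s)^2+(y_j-s)^2\big\},
\]
and add a convex penalty that holds $s$ at zero until the coordinates between $i$ and $j$ have been found. While $s=0$ the term equals $y_i^2+y_j^2$. This is still strongly convex, and its derivative in $y_j$ vanishes at $y_j=0$. The smoothness constant of the penalty is roughly the length $j-i$ of the edge, and the tree will have total length $O(T\log T)$. To obtain the factor $\log(1/\epsilon)$ we link $J$ copies, called {\em rounds}, at decreasing scales.

\medskip

Fix integers $q\ge2$ and $J\ge1$, and put
\[
T:=2^q,\qquad M:=JT,\qquad \delta:=\frac{4^{-J}}{144\,T},\qquad \eta:=\frac{\delta}{27\,T}.
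\]
For $j\in[T]$ let $b_j$ be the largest power of two that divides $j$, and let
\[
\pi(j):=j-b_j,\qquad W_j:=\{\pi(j)+1,\dots,j\}.
\]
The map $\pi$ erases the last nonzero binary digit. It is the parent map of a tree on $\{0,\dots,T\}$ with root $0$ and depth $q$. Give the edges the weights $\omega_j:=1$ for $j<T$ and $\omega_T:=q$. For each $b\in\{1,2,4,\dots,T/2\}$ there are $T/(2b)$ indices with $b_j=b$, and their intervals $[\pi(j),j]$ are disjoint. Hence
\begin{equation}\label{eq.tree}
\sum_{j=1}^T\omega_jb_j=\frac{3Tq}2,\qquad\sum_{j:\ \pi(j)\le t\le j}\omega_j\le2q\quad\text{for }t=0,\dots,T.
\end{equation}

For $y\in\R^M$, a round $h\in[J]$, and $t\in[T]$, write $y_{h,t}:=y_{(h-1)T+t}$. The root of each round has the value
\[
y_{1,0}:=1,\qquad y_{h,0}:=\tfrac12\,y_{h-1,T}\quad\text{for }h\ge2.
\]
For a displacement $d\in\R^M$ we accordingly set $d_{1,0}:=0$ and $d_{h,0}:=\frac12d_{h-1,T}$, and we define
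\[
\|d\|_{\infty,2}:=\max_{t\in[T]}\Big(\sum_{h=1}^Jd_{h,t}^2\Big)^{1/2},\qquad
E(d):=\sum_{h=1}^J\sum_{j=1}^T(d_{h,j}-d_{h,\pi(j)})^2.
\]
Finally, let $\bar y\in\R^M$ be given by $\bar y_{h,t}:=2^{1-h}$.

\begin{definition}\label{def.F}
Let $j\in[T]$, $y\in\R^M$, $s\in\R^J_+$, and $\theta\in\R$. Let $r$ be the vector with entries
\[
r_{h,t}:=\Big(1-\frac{t-\pi(j)}{2b_j}\Big)y_{h,\pi(j)}-3y_{h,t}+\sum_{h'\ge h}s_{h'}-\delta,\qquad h\in[J],\ t\in W_j,
\]
and put
\[
Q_j(y,s,\theta):=\sum_{h=1}^J\Big[(y_{h,\pi(j)}-s_h)^2+(y_{h,j}-s_h)^2+9\delta s_h\Big]+4\theta^2+16\,b_j\,\|(r-\theta\1)_+\|_q^2.
\]
Define
\[
S_j(y):=\min_{s\in\R^J_+,\ \theta\in\R}Q_j(y,s,\theta),\qquad F(y):=\sum_{j=1}^T\omega_jS_j(y).
\]
\end{definition}

The lower bounds use $F$ only through the next proposition, which is proved in Section~\ref{sec.proof}.

\begin{proposition}\label{prop.F}
The function $F$ is convex, differentiable, and nonnegative. It also has the following properties.
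\begin{itemize}
\item[(a)] For all $y,d\in\R^M$,
\[
\frac{\|d\|_{\infty,2}^2}{8q}\le\frac{E(d)}2\le D_F(y+d,y)\le1536\,Tq^2\,\|d\|_{\infty,2}^2.
\]
\item[(b)] $F(y)\le103\,q\,(1+\|y\|_2^2)$ for all $y$.
\item[(c)] If $|y_M|<\eta$ then $F(y)-F(\bar y)\ge\frac{4^{-J}}{40}F(0)>0$.
\item[(d)] There are $c_1,\dots,c_M\in[1,3q]$ such that $G(y):=F(y)-\sum_ic_iy_i^2$ satisfies, for every $i\in[M]$,
\[
|y_i|,|y_{i+1}|,\dots,|y_M|<\eta\quad\Longrightarrow\quad G(y)=G(y_1,\dots,y_i,0,\dots,0).
\]
\end{itemize}
\end{proposition}

\subsection{Matrix norms}
\label{sec.matrix}

In this subsection all matrices have $T$ rows and $\|\cdot\|$ is the spectral norm. Thus $\|U\|^2\le\|U\|_F^2\le T\|U\|^2$. The following lemma makes queries far from the origin uninformative.

\begin{lemma}\label{lem.far}
Let $\Lambda>0$, $K:=3\Lambda T$, and $g(U):=2\Lambda\|U\|_F^2-K$. Suppose that $0\le f_0(U)\le\Lambda(1+\|U\|_F^2)$ for all $U$, and that both $f_0$ and $g$ are $L$-smooth and $\mu$-strongly convex. Then
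\begin{equation}\label{eq.far}
f(U):=\max_{\lambda\in[0,1]}\Big\{(1-\lambda)f_0(U)+\lambda g(U)-\frac K2\lambda^2\Big\}
\end{equation}
is $41L$-smooth and $\mu$-strongly convex, and $f\ge f_0$. Moreover $f(U)=f_0(U)$ if $\|U\|_F^2\le\frac{3T}2$, and $f(U)=g(U)-\frac K2>f(0)$ if $\|U\|_F^2>7T$.
\end{lemma}

\begin{proof}
The maximizer $\lambda(U)$ is the point of $[0,1]$ nearest to $(g(U)-f_0(U))/K$. If $\|U\|_F^2\le\frac{3T}2$ then $g\le0\le f_0$ and so $\lambda=0$. If $\|U\|_F^2>7T$ then $g-f_0>K$ and so $\lambda=1$. In that case $g-\frac K2>\Lambda\ge f(0)$.

Since $\nabla f=(1-\lambda)\nabla f_0+\lambda\nabla g$, we have $D_f(V,U)\ge(1-\lambda)D_{f_0}(V,U)+\lambda D_g(V,U)$ with $\lambda=\lambda(U)$. This gives strong convexity.

For smoothness, note that the nonnegative $L$-smooth functions $f_0$ and $g+K$ are at most $5K$ on the set $\|U\|_F^2\le7T$. Their gradients therefore have dual norm at most $\sqrt{10LK}$ on that set. Outside that set $\lambda$ is constant. Along a line with unit direction the derivative of $f$ is locally Lipschitz, and almost everywhere the second derivative is at most $L+(2\sqrt{10LK})^2/K=41L$.
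\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.matrix}]
Let $J$ be the largest integer with $4^{-J}/40>\epsilon$. Then $J\ge1$ and $J\ge c\log(1/\epsilon)$. We choose $T=2^q$ at the end of the proof. Fix an integer $N\ge700\,TM^2/\eta^2$.

\medskip\noindent
{\bf The functions.} We work in $\R^{T\times MN}$ and split the columns into $M$ groups of size $N$. For $i=(h-1)T+t$, the {\em cell} $U_i\in\R^N$ is the part of $U$ in row $t$ and column group $i$. Let $U_0$ be the matrix $U$ with all cells set to zero. Draw $v_1,\dots,v_M$ independently and uniformly from the unit sphere of $\R^N$. Put $y_i(U):=\ip{v_i}{U_i}$ and
\begin{align}
f_0(U)&:=G(y(U))+\sum_{i=1}^Mc_i\|U_i\|_2^2+\|U_0\|_F^2\label{eq.f0}\\
&\phantom{:}=F(y(U))+\sum_{i=1}^Mc_i\|U_i-y_i(U)v_i\|_2^2+\|U_0\|_F^2.\notag
\end{align}
For $d\in\R^M$ let $X(d)$ be the matrix with cells $d_iv_i$ and zeros elsewhere. Its rows have disjoint supports, so $\|X(d)\|=\|d\|_{\infty,2}$. Let $H$ be any matrix and $d=y(H)$. Every row of $H$ has Euclidean norm at most $\|H\|$, and hence
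\[
\|d\|_{\infty,2}\le\|H\|\le\|d\|_{\infty,2}+\|H-X(d)\|_F,\qquad\|H-X(d)\|_F^2\le\|H\|_F^2\le T\|H\|^2.
\]
Proposition~\ref{prop.F}(a) and the Cauchy-Schwarz inequality now give
\[
\frac{\|H\|^2}{9q}\le\frac{\|d\|_{\infty,2}^2}{8q}+\|H-X(d)\|_F^2\le D_{f_0}(U+H,U)\le(1536\,Tq^2+3qT)\|H\|^2.
\]
By Proposition~\ref{prop.F}(b), Lemma~\ref{lem.far} applies with $\Lambda=103q$, $L=3100\,Tq^2$, and $\mu=\frac2{9q}$. Let $f$ be the function~\eqref{eq.far}. Its condition number for the spectral norm is at most $CTq^3$. The Schatten $p$-norm lies between $\|\cdot\|$ and $T^{1/p}\|\cdot\|$. For that norm we thus have
\begin{equation}\label{eq.kappa}
\frac{L_f}{\mu_f}\le C\,T^{1+2/p}q^3.
\end{equation}

\medskip\noindent
{\bf The information in a query.} Fix the random seed of a method that makes $M-1$ queries, and regard its output as query number $M$. Let $f^{(i)}$ be defined by~\eqref{eq.far} and~\eqref{eq.f0} with $G(y_1,\dots,y_i,0,\dots,0)$ in place of $G(y)$. This function depends only on $v_1,\dots,v_i$.

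Consider a simulated run with queries $U^1,\dots,U^M$. In this run $U^i$ is answered according to $g-\frac K2$ if $\|U^i\|_F^2>7T$, and according to $f^{(i)}$ otherwise. Then $U^i$ is independent of $v_i,\dots,v_M$. For $j\ge i$, Chebyshev's inequality gives
\[
\Pr\big[\,\|U^i\|_F^2\le7T\text{ and }|y_j(U^i)|\ge\eta\,\big]\le\frac{7T}{N\eta^2}\le\frac1{100M^2}.
\]
With probability at least $0.99$ none of these events occurs. Assume that this is the case. By Proposition~\ref{prop.F}(d) and Lemma~\ref{lem.far}, the function used to answer $U^i$ agrees with $f$ in a neighborhood of $U^i$. The simulated run is therefore the true run.

If $\|U^M\|_F^2>7T$ then $f(U^M)>f(0)$. Otherwise $|y_M(U^M)|<\eta$. Since $\|X(\bar y)\|_F^2\le\frac{4T}3$, we have $0\le f^\star\le f(X(\bar y))=F(\bar y)$. Also $f(0)=F(0)$. Proposition~\ref{prop.F}(c) then yields
\[
f(U^M)-f^\star\ge F(y(U^M))-F(\bar y)>\epsilon F(0)\ge\epsilon\,(f(0)-f^\star).
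\]
In both cases $U^M$ is not an $\epsilon$-solution.

To finish, let $T$ be the largest power of two for which the right-hand side of~\eqref{eq.kappa} is at most $\kappa$. If $\kappa_0$ is large enough then $T\ge4$ and $T\ge c\,(\kappa/\log^3\kappa)^{p/(p+2)}$. The theorem follows because $M=JT$.
\end{proof}

\subsection{Vector norms}
\label{sec.vector}

We now take $J=1$, so that $M=T$ and $\|\cdot\|_{\infty,2}=\|\cdot\|_\infty$. To keep the dimension small we let several hidden directions share the same coordinates. Write $T=kw$, where $k$ and $w$ are powers of two, and put $N:=4T$. Split $u\in\R^{kN}$ into blocks $u^1,\dots,u^k\in\R^N$. Call $V\in\R^{kN\times T}$ {\em admissible} if its columns $v_1,\dots,v_T$ are orthonormal, each $v_t$ is supported on block $\lceil t/w\rceil$, and
\begin{equation}\label{eq.admissible}
\|v_t\|_\infty^2\le\frac2N\ \text{ for all }t\in[T],\qquad\|Vd\|_\infty^2\le\frac{16\,q^2w}N\,E(d)\ \text{ for all }d\in\R^T.
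\end{equation}

\begin{lemma}\label{lem.resist}
Fix $a,b,\sigma>0$ and a differentiable function $R:\R^{kN}\to\R$, and let
\[
f_V(u):=a\,F(\sigma V\transp u)+b\,\|u-VV\transp u\|_2^2+R(u).
\]
For every deterministic first-order method that makes $T-1$ queries, there is an admissible $V$ such that the output $\hat u$ of the method on $f_V$ satisfies $\ip{v_T}{\hat u}=0$.
\end{lemma}

\begin{proof}
Regard the output as query number $T$. We build $V$ during the run. After query $u_i$ is made, consider the vectors supported on block $\lceil i/w\rceil$ that are orthogonal to $u_1,\dots,u_i$ and to $v_1,\dots,v_{i-1}$. They form a subspace of dimension at least $N-2T=N/2$. A vertex of the intersection of this subspace with the cube $[-1,1]^{kN}$ has at least $N/2$ entries equal to $\pm1$. Scale such a vertex to unit Euclidean norm, multiply it by a fresh random sign, and call the result $v_i$. Then $\|v_i\|_\infty^2\le2/N$.

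Whatever the later choices are, $\ip{v_t}{u_i}=0$ for all $t\ge i$. By Proposition~\ref{prop.F}(d), the entries of $\nabla F(\sigma V\transp u_i)$ after the $i$th vanish. Hence $f_V(u_i)$ and $\nabla f_V(u_i)$ are determined by $v_1,\dots,v_i$, and the query can be answered consistently.

It remains to obtain the second condition in~\eqref{eq.admissible}. Fix a coordinate $l\in[kN]$ and a node $j\in[T]$. Let $\xi_{l,j}$ be the sum of the entries $V_{l,t}$ over all descendants $t$ of $j$, including $j$ itself. Let $n_{l,j}$ be the number of these descendants whose block contains $l$. The random signs make $\xi_{l,j}$ a sum of $n_{l,j}$ martingale differences, each bounded by $\sqrt{2/N}$. Azuma's inequality gives
\[
\Pr\big[\xi_{l,j}^2>16\,q\,n_{l,j}/N\big]\le2e^{-4q}.
\]
There are at most $4T^3$ pairs $(l,j)$, and $8T^3e^{-4q}<1$. So for some choice of signs none of these events occurs. Each $t$ is a descendant of at most $q$ nodes of $[T]$, and thus $\sum_jn_{l,j}\le qw$. Finally $(Vd)_l=\sum_j(d_j-d_{\pi(j)})\,\xi_{l,j}$, and the Cauchy-Schwarz inequality completes the proof.
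\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.vector}]
Let $\gamma:=1-\frac2p$. Apply Lemma~\ref{lem.resist} with $a=k^{2/p}$, $b=1$, $\sigma^2=wN^{-\gamma}$, and $R=0$, and let $f=f_V$. We have
\[
f(0)=aF(0),\qquad 0\le f^\star\le f(V\bar y/\sigma)=aF(\bar y),\qquad f(\hat u)\ge aF(\sigma V\transp\hat u).
\]
By Proposition~\ref{prop.F}(c), $\hat u$ is not a $\frac1{200}$-solution.

Next we bound the condition number. For $z\in\R^{kN}$ put $d:=\sigma V\transp z$ and $z^\perp:=z-Vd/\sigma$. H\"older's inequality gives $\|d\|_\infty^2\le w\|z\|_p^2$ and $\|z^\perp\|_2^2\le(kN)^\gamma\|z\|_p^2$. By Proposition~\ref{prop.F}(a),
\[
D_f(u+z,u)\le Cq^2\big(T^2k^{-\gamma}+(kT)^\gamma\big)\|z\|_p^2.
\]
By~\eqref{eq.admissible}, $\|Vd/\sigma\|_p^2\le(kN)^{2/p}\|Vd\|_\infty^2/\sigma^2\le16\,q^2aE(d)$. Therefore
\[
\|z\|_p^2\le32\,q^2aE(d)+2\|z^\perp\|_2^2\le64\,q^2D_f(u+z,u).
\]
It follows that $\frac{L_f}{\mu_f}\le Cq^4(T^2k^{-\gamma}+(kT)^\gamma)$. If $p\le6$ take $k=T$. If $p>6$ take for $k$ the largest power of two not exceeding $T^{(2-\gamma)/(2\gamma)}$, which is at most $T$. In both cases $\frac{L_f}{\mu_f}\le Cq^4T^{1/\alpha}$. It remains to choose the largest $T=2^q$ for which this bound is at most $\kappa$.
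\end{proof}

\subsection{Proof of Proposition~\ref{prop.F}}
\label{sec.proof}

Let $\psi(r):=\|r_+\|_q^2$. This function is convex. The function $\|\cdot\|_q^2$ is $2(q-1)$-smooth for the $\ell_q$ norm~\cite{BallCL94}, and $(r+z)_+\le|r_++z|$ entrywise. It follows that $\psi$ is differentiable and
\begin{equation}\label{eq.psi}
D_\psi(r+z,r)\le(q-1)\|z\|_q^2.
\end{equation}
The partial derivatives of $\psi$ are $\partial_l\psi(r)=2\|r_+\|_q^{2-q}r_l^{q-1}$ if $r_l>0$, and $0$ otherwise. Since $\|r_+\|_{q-1}\ge\|r_+\|_q$, they satisfy
\begin{equation}\label{eq.psi.sum}
\sum_l\partial_l\psi(r)\ge2\|r_+\|_q.
\end{equation}

\begin{proof}[Proof of convexity, differentiability, and (a)]
The function $Q_j$ is nonnegative, jointly convex, and coercive in $(s,\theta)$. So the minimum in Definition~\ref{def.F} is attained, and $S_j$ is convex and nonnegative.

Fix $(s,\theta)$ and displace $y$ by $d$. For each $t\in W_j$, the vector $(r_{h,t})_{h\in[J]}$ moves by at most $4\|d\|_{\infty,2}$ in the $\ell_2$ norm, and hence in the $\ell_q$ norm. Thus $r$ moves by at most $4b_j^{1/q}\|d\|_{\infty,2}\le8\|d\|_{\infty,2}$ in the $\ell_q$ norm. Taking $(s,\theta)$ optimal for $y$ and using~\eqref{eq.psi}, we get
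\[
S_j(y+d)\le Q_j(y+d,s,\theta)\le S_j(y)+\ip{\nabla_yQ_j(y,s,\theta)}{d}+\big(2+1024\,b_j(q-1)\big)\|d\|_{\infty,2}^2.
\]
Since $S_j$ is convex, this shows that it is differentiable and that $D_{S_j}(y+d,y)\le1024\,b_jq\,\|d\|_{\infty,2}^2$. The last inequality in (a) follows from~\eqref{eq.tree}.

The identity $(a-s)^2+(z-s)^2=\frac12(z-a)^2+\frac12(a+z-2s)^2$ shows that $Q_j$ remains jointly convex and nonnegative when $\frac12\sum_h(y_{h,j}-y_{h,\pi(j)})^2$ is subtracted. Minimizing over $(s,\theta)$, we find that
\begin{equation}\label{eq.spring}
S_j(y)-\frac12\sum_{h=1}^J(y_{h,j}-y_{h,\pi(j)})^2\quad\text{is convex and nonnegative.}
\end{equation}
This gives the middle inequality in (a).

For the first inequality, let $\rho:=(\sum_hd_{h,0}^2)^{1/2}$. We have $d_{1,0}=0$, $d_{h+1,0}=\frac12d_{h,0}+\frac12(d_{h,T}-d_{h,0})$, and $\pi(T)=0$. Hence $\rho\le\frac12\rho+\frac12\sqrt{E(d)}$, that is, $\rho\le\sqrt{E(d)}$. The path from any $t\in[T]$ to the root has at most $q$ edges, so
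\[
\Big(\sum_hd_{h,t}^2\Big)^{1/2}\le\rho+\sqrt{qE(d)}\le2\sqrt{qE(d)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $Y_j:=\sum_h\sum_{t=\pi(j)}^jy_{h,t}^2$. Take $s=0$, and let $\theta$ be the largest entry of $r_+$. Then $\theta^2\le10Y_j$, and so $S_j(y)\le41Y_j$. By~\eqref{eq.tree},
\[
F(y)\le82\,q\sum_h\sum_{t=0}^Ty_{h,t}^2\le82\,q\Big(1+\frac54\|y\|_2^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
At $y=0$ take $s=0$, with $\theta=1$ if $\pi(j)=0$ and $\theta=0$ otherwise. This gives $S_j(0)\le5$ in the first case and $S_j(0)=0$ in the second. Hence $F(0)\le10q$.

At $y=\bar y$ take $s_h=2^{1-h}$ and $\theta=0$. Then $r_{h,t}\le2^{1-h}(1-3+2)=0$, and so $S_j(\bar y)\le18\delta$. Hence $F(\bar y)\le36\,T\delta\le\frac q8\,4^{-J}$.

Now let $|y_M|<\eta$, and note that $\eta\le2^{-J}$. We have $y_M-2^{1-J}=\sum_h2^{h-J}(y_{h,T}-y_{h,0})$. By~\eqref{eq.spring} for $j=T$ and the Cauchy-Schwarz inequality,
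\[
F(y)\ge\frac q2\sum_h(y_{h,T}-y_{h,0})^2\ge\frac{3q}8\,(y_M-2^{1-J})^2\ge\frac{3q}8\,4^{-J}.
\]
In particular $F(0)>0$. Moreover $F(y)-F(\bar y)\ge\frac q4\,4^{-J}\ge\frac{4^{-J}}{40}F(0)$.
\end{proof}

\begin{proof}[Proof of (d)]
Define the coefficients $c_i$ by
\[
\sum_j\omega_j\sum_h\big(y_{h,\pi(j)}^2+y_{h,j}^2\big)=2q+\sum_ic_iy_i^2.
\]
By~\eqref{eq.tree}, $1\le c_i\le3q$.

Fix $i=(h_0-1)T+t_0$ with $t_0\in[T]$, and suppose that $|y_i|,\dots,|y_M|<\eta$. Fix $j\in[T]$ and abbreviate
\[
b:=b_j,\qquad a_h:=y_{h,\pi(j)},\qquad z_h:=y_{h,j},\qquad\beta_t:=1-\frac{t-\pi(j)}{2b}\in\Big[\frac12,1\Big]\ \text{ for }t\in W_j.
\]
It suffices to express $S_j(y)-\sum_h(a_h^2+z_h^2)$ by a formula that involves only $y_1,\dots,y_i$.

Order the pairs $(h,t)\in[J]\times[T]$ like the entries of $y$. Call round $h$ {\em open} if $(h,j)$ does not precede $(h_0,t_0)$. An open round has $h\ge h_0$ and $|z_h|<\eta$, and all later rounds are open too.

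Consider the {\em reduced problem} obtained from Definition~\ref{def.F} by two changes: fix $s_h=0$ for every open $h$, and delete the entries of $r$ that come after $(h_0,t_0)$. The reduced objective minus $\sum_h(a_h^2+z_h^2)$ involves $y$ only through $y_1,\dots,y_i$. So it is enough to show that the reduced problem has optimal value $S_j(y)$.

Let $(s,\theta)$ solve the reduced problem. Let $\lambda_{h,t}\ge0$ be the partial derivative of its objective with respect to the retained entry $r_{h,t}$. Stationarity in $\theta$ gives $\sum\lambda_{h,t}=8\theta$. Together with~\eqref{eq.psi.sum} this yields
\begin{equation}\label{eq.theta}
\theta\ge0\qquad\text{and}\qquad r_{h,t}-\theta\le\frac\theta{4b}\quad\text{for every retained entry.}
\end{equation}
Every deleted entry belongs to an open round. In an open round $r_{h,t}=\beta_ta_h-3y_{h,t}-\delta$. We claim that for each open round $h$,
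\begin{equation}\label{eq.claim}
r_{h,t}\le\theta\ \text{ for every deleted entry }(h,t),\qquad\text{and}\qquad8\theta+9\delta\ge2a_h+2z_h.
\end{equation}

\medskip\noindent
{\bf Case 1:} $a_h\le24T\eta$. Each deleted entry satisfies $r_{h,t}\le24T\eta+3\eta-\delta\le0\le\theta$. Also $2a_h+2z_h\le50T\eta\le9\delta$.

\medskip\noindent
{\bf Case 2:} $a_h>24T\eta$. Then $h=h_0$ and $t_0\in W_j$, because otherwise $a_h$ would be one of $y_i,\dots,y_M$ or half of one of them. The entry $r_{h,t_0}$ is retained and satisfies
\[
\frac{a_h}2-3\eta-\delta\le r_{h,t_0}\le a_h.
\]
Either $\theta\ge r_{h,t_0}$, or $\theta<a_h$ and~\eqref{eq.theta} applies. In both cases
\[
\theta\ge r_{h,t_0}-\frac{a_h}{4b}.
\]
A deleted entry has $t>t_0$, and thus $\beta_t\le\beta_{t_0}-\frac1{2b}$. Since $a_h>24b\eta$, it follows that
\[
r_{h,t}\le r_{h,t_0}-\frac{a_h}{2b}+6\eta\le r_{h,t_0}-\frac{a_h}{4b}\le\theta.
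\]
Furthermore $\theta\ge\frac{a_h}4-3\eta-\delta$. Hence $8\theta+9\delta\ge2a_h+\delta-24\eta\ge2a_h+2z_h$.

\medskip

This proves~\eqref{eq.claim}. By its first part, restoring the deleted entries changes neither the value nor the gradient of the objective at $(s,\theta)$. The optimality conditions for $\theta$, and for $s_h$ with $h$ not open, therefore continue to hold for $Q_j$. If $h$ is open then $h\ge h_0$, so $s_h$ appears in every retained entry. By the second part of~\eqref{eq.claim},
\[
\frac{\partial Q_j}{\partial s_h}=-2a_h-2z_h+9\delta+\sum\lambda_{h',t}=-2a_h-2z_h+9\delta+8\theta\ge0.
\]
This is the optimality condition at $s_h=0$. As $Q_j$ is convex, $(s,\theta)$ minimizes $Q_j(y,\cdot,\cdot)$, and the two optimal values agree.
\end{proof}

\section{Complexity relative to a polytope}
\label{sec.polytope}

We return to problem~\eqref{eq.Prob}. Let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex. Put $Z(u):=\{z\in\Delta_{n-1}:Az=u\}$ and $Z^\star:=\{z\in\Delta_{n-1}:f(Az)=f^\star\}$. The constants of~\cite{GutmP18} are
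\[
L_{f,A}=\sup\frac{2D_f(Ax,u)}{\dist(x,Z(u))^2},\quad
\mu_{f,A}=\inf\frac{2D_f(Ax,u)}{\dist(x,Z(u))^2},\quad
\mu^\star_{f,A}=\inf_{x\in\Delta_{n-1}\setminus Z^\star}\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2}.
\]
The first two range over $u\in\conv(A)$ and $x\in\Delta_{n-1}\setminus Z(u)$.

These constants depend on the norm used for $\dist$. For the $\ell_2$ norm, restarted accelerated methods attain the square-root rate~\cite{NecoNG19}. Throughout this section we use the $\ell_1$ norm. This is the choice that~\cite{GutmP18} connects to the facial distance and to the Frank-Wolfe algorithm. The method knows $A$ and may query $f$ outside $\conv(A)$. In our lower bounds $0\in\conv(A)$, and $\epsilon$-solutions refer to the optimal value of~\eqref{eq.Prob}.

\subsection{The relative growth constant}

By~\cite[Proposition 3]{GutmP18}, which builds on~\cite{LacoJ15}, the Frank-Wolfe algorithm with away steps started at a column of $A$ satisfies
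\[
f(u_k)-f^\star\le\left(1-\min\left\{\frac{\mu^\star_{f,A}}{16L_{f,A}},\frac12\right\}\right)^{k/2}(f(u_0)-f^\star).
\]
Up to logarithms, no first-order method has a better guarantee in terms of this ratio.

\begin{corollary}\label{cor.growth}
Let $\kappa\ge64\kappa_0$ and $0<\epsilon\le\frac1{200}$. There is a matrix $A$ with a zero column, and a distribution over strongly convex functions with $\frac{L_{f,A}}{\mu^\star_{f,A}}\le\kappa$, such that every randomized first-order method that makes at most $c\,\kappa\log(1/\epsilon)/\log^3\kappa$ queries returns an $\epsilon$-solution of~\eqref{eq.Prob} with probability at most $0.01$.
\end{corollary}

\begin{proof}
Take the distribution in Theorem~\ref{thm.matrix} for $p=\infty$ and condition number $\kappa/64$, and identify the matrix space with $\R^m$. By Lemma~\ref{lem.far}, the unconstrained minimizer $u^\star$ always has norm at most $\rho:=\sqrt{7T}$. Choose $A$, with a zero column, so that $\conv(A)$ lies between the balls of radii $2\rho$ and $4\rho$ around the origin. Then $\|Ax-Az\|\le4\rho\|x-z\|_1$, which gives $L_{f,A}\le16\rho^2L_f$.

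Let $x\in\Delta_{n-1}$ with $\tau:=\|Ax-u^\star\|>0$. There is $x'\in\Delta_{n-1}$ with $Ax'=u^\star+\frac\rho\tau(u^\star-Ax)$. The point $\frac{\rho x+\tau x'}{\rho+\tau}$ lies in $Z^\star$, so $\dist(x,Z^\star)\le2\tau/\rho$. Hence $\mu^\star_{f,A}\ge\rho^2\mu_f/4$, and $\frac{L_{f,A}}{\mu^\star_{f,A}}\le64\frac{L_f}{\mu_f}\le\kappa$.
\end{proof}

\subsection{The relative strong convexity constant}

A bound on $L_{f,A}/\mu_{f,A}$ is a much stronger assumption, since it constrains $f$ near every face of the polytope. For quadratic $f$, for example, this ratio is at least half the dimension of $\conv(A)$, by~\cite[Corollary 1]{GutmP18} and~\cite{DezaMPW26}. We first record the standard upper bound. It also holds for $\mu_{f,A}$, because $\mu^\star_{f,A}\ge\mu_{f,A}$.

\begin{proposition}\label{prop.upper}
Suppose that $n\ge3$ and $\frac{L_{f,A}}{\mu^\star_{f,A}}\le\kappa$. From any $x_0\in\Delta_{n-1}$, a deterministic first-order method halves the gap $f(Ax_0)-f^\star$ with $\lceil8\sqrt{\kappa\log n}\,\rceil$ queries.
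\end{proposition}

\begin{proof}
The function $x\mapsto f(Ax)$ is $L_{f,A}$-smooth on $\Delta_{n-1}$ for the $\ell_1$ norm. For $p=1+1/\log n$, the function $\omega(x):=\frac{e^2\log n}2\|x-x_0\|_p^2$ is $1$-strongly convex for that norm. After $k$ queries, the method of~\cite[Theorem 2]{Nest05} with prox-function $\omega$ has gap at most
\[
\frac{4L_{f,A}}{k^2}\min_{z\in Z^\star}\omega(z)\le\frac{2e^2L_{f,A}\log n}{k^2}\,\dist(x_0,Z^\star)^2\le\frac{4e^2\kappa\log n}{k^2}\,(f(Ax_0)-f^\star).\qedhere
\]
\end{proof}

The dependence on the number of vertices cannot be removed.

\begin{theorem}\label{thm.polytope}
Let $k\ge2$ and $w\ge k^2$ be powers of two. Let the columns of $A$ be the $n=(8kw)^k$ vertices of the product of $k$ unit $\ell_1$ balls in $\R^{4kw}$. Then every deterministic first-order method that makes fewer than $kw$ queries fails to return a $\frac1{200}$-solution of~\eqref{eq.Prob} for some differentiable convex $f$ with
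\[
\frac{L_{f,A}}{\mu_{f,A}}\le\kappa:=C\,kw^2\log^3(kw).
\]
Here $kw\ge c\sqrt{\kappa\log n}/\log^2\kappa$. For $w=k^2$, moreover, $kw\ge c\,(\kappa/\log^3\kappa)^{3/5}$.
\end{theorem}

We use the notation $T=kw=2^q$ and $N=4T$ of Section~\ref{sec.vector}. The proof needs the following estimate of $\dist(x,Z(u))$. Blocks that are far from the boundary can all be corrected at once, and only the other blocks contribute additively.

\begin{lemma}\label{lem.dist}
Let $A$ be as in Theorem~\ref{thm.polytope}, $x\in\Delta_{n-1}$, and $u\in\conv(A)$. Put $\tau_j:=\|(Ax)^j-u^j\|_1$, $\tau:=\max_j\tau_j$, and $B:=\{j\in[k]:\|u^j\|_1>\frac12\}$. Then
\[
\tau\le\dist(x,Z(u))\le4\tau+2\sum_{j\in B}\tau_j.
\]
\end{lemma}

\begin{proof}
The first inequality holds because every block of every column of $A$ has $\ell_1$ norm $1$. For the second, assume that $\tau>0$ and view $x$ as the law of a random vertex. We modify this vertex so that its mean becomes $u$.

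A law on $\{\pm e_1,\dots,\pm e_N\}$ has mean $z$ exactly when its weights on the vectors $e_l$ and $-e_l$ are $z_++\nu$ and $(-z)_++\nu$, for some $\nu\ge0$ with $2\|\nu\|_1=1-\|z\|_1$. When the mean changes from $(Ax)^j$ to $u^j$, it suffices to move $\nu$ by at most $\tau_j/2$ in the $\ell_1$ norm. The weights then move by at most $2\tau_j$ in the $\ell_1$ norm. So for each $j\in B$ we can give block $j$ the mean $u^j$ while changing it with probability at most $\tau_j$.

Let $t:=\min\{1,2\tau\}$. For $j\notin B$, the vector $u^j+\frac{1-t}t(u^j-(Ax)^j)$ has $\ell_1$ norm at most $1$. Toss one independent coin, and with probability $t$ replace all blocks $j\notin B$ by random vertices with these means. Each such block then has mean $u^j$.

The law of the modified vertex belongs to $Z(u)$. Its $\ell_1$ distance from $x$ is at most twice the probability of a change, and that probability is at most $2\tau+\sum_{j\in B}\tau_j$.
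\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.polytope}]
For $z\in\R^N$ let $\phi(z):=(\|z\|_2-\frac14)_+^2$. This is the squared distance to a Euclidean ball, so $0\le D_\phi(z',z)\le\|z'-z\|_2^2$. It is also a convex function of $\|z\|_2^2$, whose derivative is $1-\frac1{4\|z\|_2}$ when $\|z\|_2\ge\frac14$. Therefore
\begin{equation}\label{eq.phi}
D_\phi(z',z)\ge\tfrac12\|z'-z\|_2^2\qquad\text{whenever }\|z\|_2\ge\tfrac12.
\end{equation}
Apply Lemma~\ref{lem.resist} with
\[
a=1,\qquad b=N,\qquad\sigma=4\sqrt{wN},\qquad R(u)=k\sum_{j=1}^k\phi(\sqrt N\,u^j),
\]
and let $f=f_V$. Each block of $\bar u:=V\bar y/\sigma$ satisfies $\|\bar u^j\|_1\le\sqrt N\|\bar u^j\|_2=\frac14$. Thus $\bar u\in\conv(A)$ and $f(\bar u)=F(\bar y)$. We also have $f(0)=F(0)$ and $f(u)\ge F(\sigma V\transp u)\ge0$ for all $u$. By Proposition~\ref{prop.F}(c), the output is not a $\frac1{200}$-solution.

Let $x,u,\tau_j,\tau,B$ be as in Lemma~\ref{lem.dist}. Put $z:=Ax-u$ and $d:=\sigma V\transp z$. By~\eqref{eq.admissible}, $\|d\|_\infty^2\le32w\tau^2$. Also $\|z\|_2^2\le k\tau^2$. Since $k^2\le w$, Proposition~\ref{prop.F}(a) gives
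\[
D_f(Ax,u)\le CTq^2w\,\tau^2+Nk\,\tau^2+Nk^2\tau^2\le Ckw^2q^2\,\tau^2.
\]
Hence $L_{f,A}\le Ckw^2q^2$ by Lemma~\ref{lem.dist}.

Each block supports $w$ columns of $V$, so $\|d\|_\infty^2\ge16N\|(VV\transp z)^j\|_2^2$ for every $j$. By Proposition~\ref{prop.F}(a), the first two terms of $f$ therefore contribute at least
\[
\frac{2N}q\|(VV\transp z)^j\|_2^2+N\|(z-VV\transp z)^j\|_2^2\ge\frac{2N}q\|z^j\|_2^2\ge\frac2q\,\tau_j^2
\]
to $D_f(Ax,u)$, for every $j$. For $j\in B$ we have $\sqrt N\|u^j\|_2>\frac12$, so~\eqref{eq.phi} applies to the $j$th term of $R$. Altogether,
\[
D_f(Ax,u)\ge\frac2q\,\tau^2+\frac k2\sum_{j\in B}\tau_j^2.
\]
Lemma~\ref{lem.dist} now gives
\[
\dist(x,Z(u))^2\le32\tau^2+8k\sum_{j\in B}\tau_j^2\le16\,q\,D_f(Ax,u).
\]
Thus $\mu_{f,A}\ge\frac1{8q}$ and $\frac{L_{f,A}}{\mu_{f,A}}\le Ckw^2q^3$. The last two assertions of the theorem follow from $\log n=k\log(8kw)$ and the formula for $\kappa$.
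\end{proof}

\end{document}
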